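# THE EXCEPTIONAL SETS OF THE MAXIMUM PRINCIPLE FOR A MULTIOBJECTIVE FREDHOLM CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what remains of Breckner's maximum principle, for piecewise continuous controls and an invertible linearized state equation, when continuity of the kernel is replaced by the integrability assumptions (A1)–(A3) below. For finite-dimensional states and finitely many control values, the maximum condition holds almost everywhere on a dense open set. This cannot be improved: the condition can fail on any prescribed closed nowhere dense set, at the unique optimum of a uniquely solvable system. It can fail almost everywhere if there are countably many control values, and everywhere at a local solution if the state space is a Hilbert space.

**Rezumat.** Mulţimile excepţionale ale principiului de maxim. În ipotezele (A1)–(A3), pentru stări finit-dimensionale, un număr finit de valori ale controlului şi o ecuaţie liniarizată unic rezolvabilă, condiţia de maxim are loc aproape peste tot pe o mulţime deschisă şi densă. Ea poate fi încălcată pe orice mulţime închisă rară.

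2020 *Mathematics Subject Classification.* 49K21, 49K27, 45G15.

## 1. Introduction

W. W. Breckner [1], [2] proved a maximum principle for a multiobjective control problem governed by a Fredholm integral equation, with continuous states and piecewise continuous controls. His proof uses the derived sets of M. R. Hestenes [3]. The kernel and its derivative with respect to the state are assumed continuous, so a short needle variation changes both the equation and its linearization only slightly in norm.

Continuity is known not to be necessary. L. von Wolfersdorf [8] treated Hammerstein equations with weakly singular kernels. P. Lin and J. Yong [4] and J. Moon [5] treated weakly singular Volterra equations. For Fredholm equations see also T. Roubíček [7]. To our knowledge, the existing results rely on continuity, weak singularity or compactness.

The purpose of this paper is to find out how far one can go. We assume only that the integrals converge absolutely, with a bound independent of the outer variable, that the derivative is continuous in the state in the same integral sense, and that each admissible control maps continuous functions to continuous functions. The answer depends on Baire category as well as on measure.

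Theorem 2 concerns finite-dimensional states and an invertible linearization. It shows that the maximum condition, tested against finitely many control values, holds almost everywhere on a dense open set. The theorem allows cone constraints and needs no compactness of the integral operators.

Theorem 3 shows that every closed nowhere dense set is the exceptional set of a problem with two control values. With countably many values the maximum condition can fail almost everywhere. The kernel is singular only on the diagonal, and its singularity can be kept below any prescribed positive continuous non-integrable function of the distance to the diagonal. So weak singularity is the exact limit for bounds of this type.

Theorem 4 shows that even the dense open set is lost for local solutions in Hilbert space. We know of no earlier versions of these three theorems.

## 2. Notations

We put $I=[0,1]$. The Lebesgue measure of a set $E$ is $|E|$, and $\chi_E$ is its characteristic function. Integrals without limits are taken over $I$. We write $B^n_+(r)$ for the set of $t\in\mathbb R^n_+$ with $\|t\|\le r$, and $d_kf$ for the Fréchet derivative of $f$ with respect to its $k$th variable.

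The space $C(I,\mathcal W)$ carries the maximum norm. The norms of $L^1(I)$ and $L^2(I)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. For a non-empty subset $V$ of a Banach space, $PC(I,V)$ consists of the piecewise continuous functions $u:I\to V$ that are left continuous on $]0,1]$ and continuous at $0$. For a Borel function $\kappa$ on $I\times I$ we put
$$[\kappa]=\sup_{\sigma\in I}\int\|\kappa(\sigma,\tau)\|\,d\tau .$$

Throughout, $K_i\subseteq\mathbb R^{m_i}$ $(i=1,2,3)$ are convex cones such that $\operatorname{int}K_1\neq\emptyset$ and $K_2,K_3$ are closed. Their dual cones are $K_i^*$, and $m=m_1+m_2+m_3$.

## 3. A Multiplier Rule and a Category Lemma

Both results of this section are variants of known ones. The first is the multiplier rule for derived sets [1], [3]. We include a proof because we need a bound on the length of the tuples.

THEOREM 1. *Let $y_2\in K_2$, $y_3\in K_3$ and $n=m(m+1)$, and put*
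$$Q=\operatorname{int}K_1\times(K_2-y_2)\times(K_3-y_3).$$
*Let $D\subseteq\mathbb R^m$ be non-empty. Suppose that for each $(d^1,\dots,d^n)$ in a dense subset of $D^n$ there are $r_0>0$ and a continuous function $\Theta:B^n_+(r_0)\to\mathbb R^m\setminus Q$ with*
$$\Theta(t)=t_1d^1+\dots+t_nd^n+o(\|t\|). \tag{1}$$
*Then there is a non-zero $\lambda\in K_1^*\times K_2^*\times K_3^*$ such that $\langle y_2,\lambda_2\rangle=\langle y_3,\lambda_3\rangle=0$ and $\langle d,\lambda\rangle\le0$ for all $d\in D$.*

*Proof.* Consider the convex set $Z=\operatorname{cone}D-Q$, where $\operatorname{cone}D$ is the convex conical hull. If $0\notin\operatorname{int}Z$, some $\lambda\ne0$ is non-positive on $Z$. The closure of $Q$ contains $K_1\times K_2\times K_3$ and the points $(0,\pm y_2,0)$, $(0,0,\pm y_3)$. Hence $\lambda$ has the required properties.

Otherwise $0$ is interior to a simplex with vertices $\zeta^0,\dots,\zeta^m\in Z$. By Carathéodory's theorem there are $d^1,\dots,d^n\in D$, $t^l\in\mathbb R^n_+$ and $q^l\in Q$ with $\zeta^l=\sum_jt^l_jd^j-q^l$. After moving the $d^j$, and with them the vertices, slightly, we may assume that $\Theta$ exists for this tuple.

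Let $t(\zeta)$ and $q(\zeta)$ be the affine functions with values $t^l$ and $q^l$ at $\zeta^l$. As $s\downarrow0$, the maps $\zeta\mapsto s^{-1}\Theta(st(\zeta))-q(\zeta)$ converge uniformly on the simplex to the identity. By Brouwer's theorem they have a zero for small $s$. This gives $\Theta(st(\zeta))\in sQ\subseteq Q$, a contradiction. ∎

The second result is the classical Baire argument for separately continuous functions (compare [6]).

LEMMA. *Let $Y$ be a separable normed space, and let $\Gamma:I\to Y$ be such that $t\mapsto\|\Gamma(t)-y\|$ is lower semicontinuous for every $y\in Y$. Then:*

(a) *for each $\varepsilon>0$ there is a dense open subset of $]0,1[$, every point of which has a neighbourhood where the oscillation of $\Gamma$ is at most $\varepsilon$;*

(b) *almost every $\tau\in I$ is, for all $\varepsilon>0$, a density point of $\{t\mid\|\Gamma(t)-\Gamma(\tau)\|\le\varepsilon\}$.*

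*Proof.* Let $(y_l)$ be dense in $Y$. The closed sets $\{t\mid\|\Gamma(t)-y_l\|\le\varepsilon/2\}$ cover $I$. By Baire's theorem the union of their interiors is dense, which gives (a). Lebesgue's density theorem, applied to these sets for rational $\varepsilon$, gives (b). ∎

## 4. The Maximum Principle

Let $\mathcal W$ be a Euclidean space or a separable Hilbert space. Let
$$\varphi=(\varphi_1,\varphi_2,\varphi_3):I\times\mathcal W\times V\to\mathbb R^m,\qquad \Phi:I\times I\times\mathcal W\times V\to\mathcal W$$
be Borel functions that are continuously differentiable in $w\in\mathcal W$. For $u\in PC(I,V)$ and $r,\delta>0$ put
$$a_{u,r}(\tau)=\sup_{\|w\|\le r}\big(\|\varphi\|+\|d_2\varphi\|\big)(\tau,w,u(\tau)),$$
$$\kappa_{u,r}(\sigma,\tau)=\sup_{\|w\|\le r}\big(\|\Phi\|+\|d_3\Phi\|\big)(\sigma,\tau,w,u(\tau)),$$
$$\omega_{u,r,\delta}(\sigma,\tau)=\sup_{\|w\|,\|w'\|\le r,\ \|w-w'\|\le\delta}\|d_3\Phi(\sigma,\tau,w,u(\tau))-d_3\Phi(\sigma,\tau,w',u(\tau))\|.$$
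Our standing assumptions are that, for all $u\in PC(I,V)$ and $r>0$:

(A1) $a_{u,r}$ is integrable and $[\kappa_{u,r}]<\infty$;

(A2) $[\omega_{u,r,\delta}]\to0$ as $\delta\to0$;

(A3) $\sigma\mapsto\int\Phi(\sigma,\tau,x(\tau),u(\tau))\,d\tau$ is continuous for every $x\in C(I,\mathcal W)$.

When $\dim\mathcal W<\infty$, they follow from the assumptions of [2]. They ensure that
$$f(x,u)=\int\varphi(\tau,x(\tau),u(\tau))\,d\tau,\qquad F(x,u)=x-\int\Phi(\cdot,\tau,x(\tau),u(\tau))\,d\tau$$
take values in $\mathbb R^m$ and $C(I,\mathcal W)$, and can be Fréchet differentiated with respect to $x$ under the integral sign. The problem studied in [2] is

(ECP) $\qquad f_1(x,u)\longrightarrow_{K_1}$ max weakly

subject to $x\in C(I,\mathcal W)$, $u\in PC(I,V)$, $F(x,u)=0$, $f_2(x,u)\in K_2$, $f_3(x,u)\in K_3$.

A feasible pair $(x_0,u_0)$ is a *local solution* if, for some $\delta>0$, no feasible pair with $\|x-x_0\|\le\delta$ satisfies $f_1(x,u)\in f_1(x_0,u_0)+\operatorname{int}K_1$. We call it *regular* if $A=d_1F(x_0,u_0)$ is bijective; this is condition (j) of [2]. A *multiplier* is a non-zero $\lambda\in K_1^*\times K_2^*\times K_3^*$ with $\langle f_i(x_0,u_0),\lambda_i\rangle=0$ for $i=2,3$.

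If $\dim\mathcal W<\infty$, Riesz's theorem gives a matrix-valued measure $P$ with $d_1f(x_0,u_0)A^{-1}z=\int P(d\sigma)z(\sigma)$. In Section 6 we shall have $d_1f(x_0,u_0)=0$, and then $P=0$. Put
$$H(\tau,v)=\Big\langle\varphi(\tau,x_0(\tau),v)+\int P(d\sigma)\,\Phi(\sigma,\tau,x_0(\tau),v),\ \lambda\Big\rangle .$$
By Fubini's theorem, $H(\cdot,v)$ and $H(\cdot,u_0(\cdot))$ are defined almost everywhere. Whenever $\Phi(\cdot,\tau,x_0(\tau),v)$ is continuous, $H(\tau,v)$ is the Hamiltonian of [2]. The maximum condition is
$$H(\tau,v)\le H(\tau,u_0(\tau)). \tag{2}$$

THEOREM 2. *Assume* (A1)–(A3) *and $\dim\mathcal W<\infty$, and let $(x_0,u_0)$ be a regular local solution to* (ECP).

(a) *For every finite set $V_0\subseteq V$ there are a multiplier and a dense open set $U\subseteq I$ such that* (2) *holds for all $v\in V_0$ and almost all $\tau\in U$.*

(b) *Suppose that, for all $u$ and $r$,*
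$$\sup_\sigma\int_J\kappa_{u,r}(\sigma,\tau)\,d\tau\to0\quad\text{as the length of the interval }J\text{ tends to }0. \tag{3}$$
*Then there is a multiplier such that, for each $v\in V$,* (2) *holds almost everywhere on $I$.*

(c) *If $\varphi$ and $\Phi$ are continuous, there is a multiplier such that* (2) *holds for all $v\in V$ at all continuity points of $u_0$.*

*Proof.* Let $V_0=\{v_1,\dots,v_p\}$ with $p\ge1$, let $u_i$ be the constant control $v_i$, and put $n=m(m+1)$.

*Step 1: Kernels.* Write $(A^{-1}z)(\sigma)=\int R_\sigma(ds)z(s)$, and let $|R_\sigma|$ be the sum of the variations of the entries of $R_\sigma$. The family $(R_\sigma)$ is bounded and weak\* continuous. In particular, $R_\sigma(E)$ and $|R_\sigma|(E)$ are Borel functions of $\sigma$ for Borel sets $E$.

For $[\kappa]<\infty$ put $(R\kappa)(\sigma,\tau)=\int R_\sigma(ds)\kappa(s,\tau)$, with the value $0$ where the integral does not converge absolutely. For $\kappa\ge0$ define $|R|\kappa$ likewise, allowing the value $\infty$. By Fubini's theorem both operations are bounded for $[\cdot]$, and
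$$A^{-1}\int\kappa(\cdot,\tau)\,d\tau=\int(R\kappa)(\cdot,\tau)\,d\tau$$
whenever $\int\kappa(\cdot,\tau)\,d\tau\in C(I,\mathcal W)$.

Let $k_i(\sigma,\tau)=d_3\Phi(\sigma,\tau,x_0(\tau),u_i(\tau))$ for $0\le i\le p$. For $1\le i\le p$ put
$$\beta_i(\sigma,\tau)=\Phi(\sigma,\tau,x_0(\tau),v_i)-\Phi(\sigma,\tau,x_0(\tau),u_0(\tau)),$$
$$\xi_i(\tau)=\varphi(\tau,x_0(\tau),v_i)-\varphi(\tau,x_0(\tau),u_0(\tau))+\int P(d\sigma)\beta_i(\sigma,\tau),$$
$$B_i(t)=A^{-1}\int_0^t\beta_i(\cdot,\tau)\,d\tau,\qquad g_i=R(k_i-k_0).$$
By (A3), $B_i(t)$ is a well-defined element of $C(I,\mathcal W)$. For $v=v_i$, condition (2) reads $\langle\xi_i(\tau),\lambda\rangle\le0$. Finally, with $r=\|x_0\|+1$, put
$$\gamma=\sum_{i=1}^p\|g_i\|,\quad a=\sum_{i=0}^pa_{u_i,r},\quad c=|R|\sum_{i=0}^p\kappa_{u_i,r},\quad\omega_\delta=|R|\sum_{i=0}^p\omega_{u_i,r,\delta}.$$

*Step 2: The set $U$.* Let $M=1+[\gamma]$. Choose a radius of local optimality $\delta_0\le1$ with $[\omega_{\delta_0}]\le1/(16M)$, and put $\theta=\delta_0/(4M)$. Let $\mathcal S$ be the countable family of all finite unions $S\subseteq I$ of open intervals with rational endpoints such that
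$$\int_S\gamma(\sigma,\tau)\,d\tau\le\tfrac14\quad\text{for all }\sigma\in S. \tag{4}$$
We claim that some dense open set $U\subseteq\,]0,1[$ has the following properties:

(U1) every point of $U$ has a neighbourhood where each $B_i$ has oscillation at most $\theta/(2n)$;

(U2) every finite subset of $U$ lies in a member of $\mathcal S$.

For fixed $\sigma$, the function $B_i(t)(\sigma)=\int_0^t(R\beta_i)(\sigma,\tau)\,d\tau$ is continuous in $t$. So the Lemma applies to $B_i$ and gives (U1).

Next consider $\Gamma(\sigma)=(g_i(\sigma,\cdot))_{i\le p}$, normed by the sum of the $L^1$ norms of all matrix entries. For continuous $z$, the function
$$\int g_i(\cdot,\tau)z(\tau)\,d\tau=z-A^{-1}d_1F(x_0,u_i)z$$
is continuous. Since the $L^1$ norm is a supremum over continuous test functions, the Lemma applies to $\Gamma$. Shrink $U$ so that $\Gamma$ has oscillation at most $1/8$ near each point of $U$.

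If $\tau_1,\dots,\tau_l\in U$ and $\sigma$ is near $\tau_j$, then $\int_S\gamma(\sigma,\tau)\,d\tau\le\frac18+\int_S\gamma(\tau_j,\tau)\,d\tau$. Hence every sufficiently small neighbourhood $S$ of these points satisfies (4). This proves (U2).

*Step 3: Majorants.* For $S\in\mathcal S$ define a positive operator $L$ by
$$(L\psi)(\sigma)=\int\big(\gamma(\sigma,\tau)\chi_S(\tau)+\omega_{\delta_0}(\sigma,\tau)\big)\psi(\tau)\,d\tau .$$
Let $e=1$ on $S$ and $e=4M$ elsewhere. Then $Le\le\frac14+\frac14$ on $S$ and $Le\le M+\frac14$ elsewhere, so
$$Le\le e/2. \tag{5}$$
Therefore the kernel $c_S(\cdot,\tau)=\sum_{l\ge0}L^lc(\cdot,\tau)$ satisfies $[c_S]\le8M[c]$. For $0<\delta\le1$ put
$$\eta_\delta(s)=\sup_{\|w\|\le\delta}\|d_2\varphi(s,x_0(s)+w,u_0(s))-d_2\varphi(s,x_0(s),u_0(s))\|+\int a(\sigma)\omega_\delta(\sigma,s)\,d\sigma,$$
$$\nu_S(\tau)=a(\tau)+\int a(\sigma)c_S(\sigma,\tau)\,d\sigma,$$
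$$\nu_{S,\delta}(\tau)=\delta\Big(a(\tau)+\int a(\sigma)\gamma(\sigma,\tau)\,d\sigma\Big)+\int\eta_\delta(s)c_S(s,\tau)\,ds .$$
These functions are integrable. By dominated convergence and (A2), $\|\eta_\delta\|_1\to0$, and hence $\|\nu_{S,\delta}\|_1\to0$, as $\delta\to0$. Since $\nu_{S,\delta}$ is monotone in $\delta$, it also tends to $0$ almost everywhere.

Let $U^*$ consist of those $\tau\in U$ such that, for all $i$ and all $S\in\mathcal S$:

- $\tau$ is a Lebesgue point of $\xi_i$, of $\nu_S$ and of every $\nu_{S,1/l}$;
- $\nu_{S,1/l}(\tau)\to0$ as $l\to\infty$;
- $\tau$ has property (b) of the Lemma for $B_i$.

Then $|U\setminus U^*|=0$. Put $D=\{\xi_i(\tau)\mid\tau\in U^*,\ 1\le i\le p\}$. By the Lebesgue point property, the tuples $d^j=\xi_{i_j}(\tau_j)$ with distinct $\tau_1,\dots,\tau_n\in U^*$ are dense in $D^n$. Fix such a tuple and a set $S\in\mathcal S$ containing all $\tau_j$.

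*Step 4: The varied states.* Choose $r_0>0$ so that the intervals $[\tau_j-r_0,\tau_j]$ are disjoint and lie in $S$ and in the neighbourhoods from (U1). For $t\in B^n_+(r_0)$ put $E_j(t)=\,]\tau_j-t_j,\tau_j]$ and $E(t)=\bigcup_jE_j(t)$. Let $u^t$ equal $v_{i_j}$ on $E_j(t)$ and $u_0$ outside $E(t)$.

The map $\mathcal T_tz=z-A^{-1}F(x_0+z,u^t)$ can be written as
$$\mathcal T_tz=b^t+\sum_j\int_{E_j(t)}g_{i_j}(\cdot,\tau)z(\tau)\,d\tau+A^{-1}\mathcal N_t(z),$$
where
$$b^t=\sum_j\big(B_{i_j}(\tau_j)-B_{i_j}(\tau_j-t_j)\big),$$
$$\mathcal N_t(z)=\int\big[\Phi(\cdot,\tau,x_0+z,u^t)-\Phi(\cdot,\tau,x_0,u^t)-d_3\Phi(\cdot,\tau,x_0,u^t)z\big]\,d\tau .$$
Here $x_0,z,u^t$ are evaluated at $\tau$. For $\|z\|,\|z'\|\le\delta\le1$, the mean value inequality gives
$$\|(\mathcal T_tz-\mathcal T_tz')(\sigma)\|\le\int\big(\gamma(\sigma,\tau)\chi_{E(t)}(\tau)+\omega_\delta(\sigma,\tau)\big)\|z(\tau)-z'(\tau)\|\,d\tau. \tag{6}$$

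Give $C(I,\mathcal W)$ the equivalent norm $\sup_\sigma\|z(\sigma)\|/e(\sigma)$. Its closed ball of radius $\theta$ lies in $\{\|z\|\le\delta_0\}$. On this ball $\mathcal T_t$ has Lipschitz constant $1/2$, by (5) and (6). Also $\|\mathcal T_t0\|=\|b^t\|\le\theta/2$ by (U1). Thus $\mathcal T_t$ has a unique fixed point $z^t$ in the ball, and
$$F(x_0+z^t,u^t)=0,\qquad\|z^t\|\le8M\|b^t\|\le\delta_0. \tag{7}$$
Put $\Theta(t)=f(x_0+z^t,u^t)-f(x_0,u_0)$. By local optimality, $\Theta$ avoids the set $Q$ of Theorem 1 formed with $y_i=f_i(x_0,u_0)$.

*Step 5: Two estimates.* Let $\Delta$ be the symmetric difference of $E(t)$ and $E(t')$. The bounded function $\psi(\sigma)=\|z^t(\sigma)-z^{t'}(\sigma)\|$ satisfies $\psi\le L\psi+\int_\Delta c(\cdot,\tau)\,d\tau$. Iterating and using (5), we obtain
$$\|z^t(\sigma)-z^{t'}(\sigma)\|\le\int_\Delta c_S(\sigma,\tau)\,d\tau,\qquad\|\Theta(t)-\Theta(t')\|\le\int_\Delta\nu_S(\tau)\,d\tau. \tag{8}$$
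In particular, $\Theta$ is continuous. The second estimate is
$$\Big\|\Theta(t)-\sum_j\int_{E_j(t)}\xi_{i_j}(\tau)\,d\tau\Big\|\le\int_{E(t)}\nu_{S,\delta}(\tau)\,d\tau\quad\text{if }\|z^t\|\le\delta\le1. \tag{9}$$
To see this, write the vector on the left as
$$\big[f(x_0+z^t,u^t)-f(x_0,u^t)-d_1f(x_0,u_0)z^t\big]+d_1f(x_0,u_0)(z^t-b^t).$$
Estimate the bracket by the mean value inequality, separately on $E(t)$ and on its complement. Estimate the last term by (6) with $z'=0$. The sum has norm at most
$$\delta\int_{E(t)}\Big(a(\tau)+\int a(\sigma)\gamma(\sigma,\tau)\,d\sigma\Big)d\tau+\int\eta_\delta(s)\|z^t(s)\|\,ds .$$
Now (8) with $t'=0$ yields (9).

*Step 6: Differentiability.* We do not know that $\|z^t\|\to0$ as $t\to0$, so we apply (9) at a neighbouring parameter. Fix $\delta=1/l$. By property (b) of the Lemma, for all small $t$ there is a $t'$ with
$$(1-\delta)t_j\le t'_j\le t_j,\qquad\|B_{i_j}(\tau_j)-B_{i_j}(\tau_j-t_j')\|\le\delta/(8Mn).$$
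Then $\|z^{t'}\|\le\delta$ by (7). Apply (9) to $t'$ and (8) to the pair $t,t'$. Since the $\tau_j$ are Lebesgue points,
$$\Big\|\Theta(t)-\sum_jt_jd^j\Big\|\le\sum_jt_j\big(\delta\nu_S(\tau_j)+\nu_{S,\delta}(\tau_j)+\delta\|d^j\|\big)+o(\|t\|).$$
As $l$ is arbitrary, (1) follows. Theorem 1 now gives (a).

*Step 7: Assertions* (b) *and* (c). Under (3), each $B_i$ is continuous and $\sup_\sigma\int_J\gamma(\sigma,\tau)\,d\tau\to0$ as $|J|\to0$. Hence $U=\,]0,1[$ satisfies (U1) and (U2). Under the hypothesis of (c), inequality (2) extends by continuity from a dense set to all continuity points of $u_0$.

In either case, the multipliers of norm one that give the desired conclusion for $v\in V_0$ form a non-empty compact set. As $V_0$ varies, these sets have the finite intersection property. Any common element works for all $v\in V$. ∎

## 5. Prescribed Exceptional Sets

In both examples we take $K_1=\mathbb R_+$, $K_2=K_3=\mathbb R$ and $\varphi_2=\varphi_3=0$. Thus a single objective is maximized without side constraints, and every multiplier is $(\lambda_1,0,0)$ with $\lambda_1>0$.

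THEOREM 3. *Let $h:\,]0,1]\to\,]0,\infty[$ be continuous with $\int h=\infty$. Let $V$ be $\{0,1,\dots,p\}$ with $p\ge1$, or $\{0,1,2,\dots\}$. For each $v\in V\setminus\{0\}$ let $C_v\subseteq I$ be non-empty, closed and nowhere dense. Then there is a problem* (ECP) *satisfying* (A1)–(A3)*, with*
$$\mathcal W=\mathbb R^4,\qquad\varphi_1(\tau,w,v)=w_4-w_3^2-\tfrac12\min\{v,1\},$$
*which has the following properties:*

(i) *$\Phi$ is of class $C^\infty$ in $w$ and continuous in $\sigma$; off the diagonal $\sigma=\tau$, the functions $\Phi$ and $d_3\Phi$ are jointly continuous and satisfy*
$$\|\Phi\|+\|d_3\Phi\|\le c_r\big(1+h(|\sigma-\tau|)\big)\quad\text{for }\|w\|\le r, \tag{10}$$
*with $c_r$ depending only on $r$;*

(ii) *for every $u\in PC(I,V)$ the equation $F(x,u)=0$ has exactly one solution $x$, and $d_1F(x,u)$ is bijective;*

(iii) *$(x_0,u_0)=(0,0)$ is the unique global maximizer;*

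(iv) *$H(\tau,v)-H(\tau,0)=\lambda_1\big(\chi_{C_v}(\tau)-\frac12\big)$ for all $\tau\in I$ and $v\ne0$.*

*Thus the maximum condition fails exactly on $\bigcup_vC_v$.*

The fourth component of the state rewards the use of $v$ on $C_v$. A piecewise continuous control that collects this reward must equal $v$ on a whole gap of $C_v$. There the third equation is nearly resonant, and the resulting loss exceeds the reward. The first two components damp the resonance just enough to keep the system uniquely solvable.

*Proof.* Since $\int h=\infty$, for each $\eta\in\,]0,1]$ there is a continuous even function $\rho\ge0$ on $\mathbb R$ with integral $1$, which vanishes near $0$ and outside $[-\eta,\eta]$ and satisfies $\rho(t)\le h(|t|)$ for $0<|t|\le1$. We call it an *$\eta$-density*.

*The reward kernels.* Let $\pi_j$ be a $2^{-j}$-density, and put
$$P_j(\sigma,\tau)=\pi_j(\sigma-\tau)\Big/\int\pi_j(s-\tau)\,ds\qquad(j\ge1).$$
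The denominator is at least $1/2$. Fix $v\neq0$. Put $\chi_0=0$ and $\chi_j=\max\{0,1-\operatorname{dist}(\cdot,C_v)/\delta_j\}$, where $\delta_j\downarrow0$ so fast that $\|\chi_j-\chi_{C_v}\|_1\max P_{j+1}\le2^{-j}$. Define
$$q_v(\sigma,\tau)=\sum_{j\ge1}P_j(\sigma,\tau)\big(\chi_j(\tau)-\chi_{j-1}(\tau)\big),\qquad q_0=0 .$$
The terms are continuous, and the series converges with respect to $[\cdot]$. It is locally finite off the diagonal and finite for each fixed $\tau$. Moreover, for $v\ne0$,
$$|q_v(\sigma,\tau)|\le4h(|\sigma-\tau|)\quad(\sigma\ne\tau),\qquad\int q_v(\sigma,\tau)\,d\sigma=\chi_{C_v}(\tau). \tag{11}$$

*The resonant kernels.* List as $(Q_n,v_n)$, $n=1,2,\dots$, all pairs consisting of a value $v\ne0$ and the closed middle third of a component of $]0,1[\,\setminus C_v$. Intervals with the same value $v_n$ are disjoint. Put $\varepsilon_n=2^{-n-5}|Q_n|$, and let $\rho_n$ be a $|Q_n|/2$-density.

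Fix continuous odd functions $s,\hat s$ of period $1$ with
$$|s|\le|\hat s|\le1,\qquad s\hat s=|s|,\qquad\int|s|=\tfrac12 .$$
Let $s_n,\hat s_n$ be the restrictions of $s,\hat s$ to $[0,N_n]$, transferred affinely to $Q_n$ and extended by $0$. The positive integers $N_n$ are chosen below. Put
$$D_n(\tau)=\int|s_n(\sigma)|\rho_n(\sigma-\tau)\,d\sigma,\qquad k_n(\sigma,\tau)=s_n(\sigma)\rho_n(\sigma-\tau)\frac{\hat s_n(\tau)}{D_n(\tau)},$$
with $k_n=0$ for $\tau\notin Q_n$.

As $N_n\to\infty$, the functions $s_n$, $\hat s_n$ and $|s_n|-\frac12\chi_{Q_n}$ tend to $0$ weak\* in $L^\infty$, hence uniformly on compact subsets of $L^1$. In particular $D_n$ converges uniformly to a continuous function that is at least $1/4$ on $Q_n$. We can therefore choose $N_1,N_2,\dots$ successively so that
$$\tfrac15\le D_n\le1\ \text{ on }Q_n,\qquad\sup_\sigma\Big|\int k_n(\sigma,\tau)\,d\tau\Big|\le\frac1n, \tag{12}$$
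$$\Big|\int\hat s_ns_l\Big|\le\varepsilon_n,\qquad\sup_\tau\Big|\int\hat s_n(\sigma)k_l(\sigma,\tau)\,d\sigma\Big|\le\varepsilon_n\qquad(l\ne n). \tag{13}$$
Each inequality in (13) is secured when the later of $N_l,N_n$ is chosen.

The kernel $k_n$ is continuous and supported in $Q_n\times Q_n$, and $|k_n(\sigma,\tau)|\le5\rho_n(\sigma-\tau)$. Directly from the definition,
$$\int|k_n(\sigma,\tau)|\,d\sigma\le1,\qquad\int\hat s_n(\sigma)k_n(\sigma,\tau)\,d\sigma=\hat s_n(\tau), \tag{14}$$
$$\int|k_n(\cdot,\tau)|\,d\tau\le25|s_n|D_n,\qquad\int|k_n(\cdot,\tau)|\,|s_n(\tau)|D_n(\tau)\,d\tau=|s_n|D_n. \tag{15}$$
The function $b=\sum_n2^{-n}s_n$ is continuous and $|b|\le1$. By (13),
$$\int\hat s_nb\ge2^{-n-1}|Q_n|-\varepsilon_n\ge8\varepsilon_n. \tag{16}$$

*The equation.* Choose continuous functions $e_n:I\to[0,1]$ with disjoint supports, and continuous probability densities $\zeta_n$ supported in $\{e_n=1\}$. Choose $C^\infty$ functions $\psi_n\ge0$ on $\mathbb R$ that are positive exactly on
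$$\Big]\,2^{-n}\Big(\int\hat s_n^2-\varepsilon_n^2\Big),\ \infty\Big[ ,$$
and are so small that
$$\psi_n\le2^{-n}\min_{l\le n}\varepsilon_l,\qquad\max\zeta_n\cdot\sup|\psi_n^{(k)}|\le2^{-n}\quad(0\le k\le n).$$
Since $\int\hat s_n^2\ge|Q_n|/2>\varepsilon_n^2$, each $\psi_n$ vanishes near $0$. The components of $\Phi(\sigma,\tau,w,v)$ are
$$\Phi_1=\sum_{n:\,v_n=v}2^{-n}e_n(\sigma)\hat s_n(\tau)^2,\qquad\Phi_2=\sum_n\zeta_n(\tau)\psi_n(w_1),$$
$$\Phi_3=\frac{w_3+b(\tau)}{1+w_2^2}\sum_{n:\,v_n=v}(1-\varepsilon_n)k_n(\sigma,\tau),\qquad\Phi_4=q_v(\sigma,\tau).$$

*Property* (i) *and the standing assumptions:* For fixed $v$ the intervals $Q_n$ with $v_n=v$ are disjoint. So the sum in $\Phi_3$ is locally finite off the diagonal, and for fixed $\sigma$ or fixed $\tau$ it has at most one non-zero term. Together with (11), this gives (i). Every $u\in PC(I,V)$ is a step function, so (A1) and (A2) follow. Condition (A3) is clear for $\Phi_1$, $\Phi_2$ and $\Phi_4$.

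For $\Phi_3$, fix $u$. The sets $G_n=Q_n\cap\{u=v_n\}$ are pairwise disjoint. Put
$$\mathcal Kz=\sum_n(1-\varepsilon_n)\int_{G_n}k_n(\cdot,\tau)z(\tau)\,d\tau=\mathcal K'z+\mathcal K''z,$$
where $\mathcal K'$ collects the indices with $G_n=Q_n$. If $\emptyset\ne G_n\ne Q_n$, then $Q_n$ contains a jump of $u$ and $v_n$ is a value of $u$. There are finitely many such $n$, so $\mathcal K''$ is a compact operator on $C(I,\mathbb R)$.

The terms of $\mathcal K'z$ have disjoint supports. By (12), the $n$th term has norm at most $5\operatorname{osc}_{Q_n}z+\|z\|/n$. This tends to $0$ along disjoint intervals if $z$ is continuous. Hence $\mathcal K'z$ is continuous, and (A3) holds. By (15), $\|(\mathcal K')^l\|\le25$ for all $l$.

*Property* (ii): Call the index $n$ *active* for $u$ if
$$\int_{I\setminus G_n}\hat s_n^2<\varepsilon_n^2 .$$
The state equation determines $x_1$, $x_2$ and $x_4$ explicitly. In particular, $x_2$ is the constant
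$$x_2=\sum_n\psi_n\Big(2^{-n}\int_{G_n}\hat s_n^2\Big), \tag{17}$$
whose $n$th term is positive exactly when $n$ is active. With $g=1/(1+x_2^2)$, the remaining equation is $x_3=g\mathcal K(x_3+b)$.

If $G_n=Q_n$ for some $n$, then $n$ is active and $g<1$. Otherwise $\mathcal K'=0$ and only finitely many $G_n$ are non-empty. In both cases $\mathrm{Id}-g\mathcal K'$ is invertible on $C(I,\mathbb R)$, so $\mathrm{Id}-g\mathcal K$ is a Fredholm operator of index zero. In both cases (14) shows that $g\mathcal K$ has norm less than $1$ on $L^1$. Hence $\mathrm{Id}-g\mathcal K$ is injective, and therefore bijective, on $C(I,\mathbb R)$.

This proves unique solvability. The operator $d_1F(x,u)$ is block triangular with diagonal $(\mathrm{Id},\mathrm{Id},\mathrm{Id}-g\mathcal K,\mathrm{Id})$, so it is bijective too.

*Property* (iii): The control $0$ has state $0$ and value $0$. Let $u\ne0$, so that $|\{u\ne0\}|>0$. By (11),
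$$f_1(x,u)=\sum_{v\ne0}|C_v\cap\{u=v\}|-\|x_3\|_2^2-\tfrac12|\{u\ne0\}|. \tag{18}$$

Suppose first that no index is active. An interval on which $u=v\ne0$ contains at most one point of $C_v$. Otherwise it would contain a component of $]0,1[\,\setminus C_v$, and the corresponding index would be active. So the sum in (18) vanishes and $f_1(x,u)<0$.

Now let $n$ be the least active index. By (17), $x_2\le\varepsilon_n$, whence $1-g(1-\varepsilon_n)\le2\varepsilon_n$. The function $X=x_3+b$ satisfies $b=X-g\mathcal KX$. Multiply by $\hat s_n$, integrate, and use (13), (14) and (16):
$$8\varepsilon_n\le\int_{I\setminus G_n}\hat s_nX+\big(1-g(1-\varepsilon_n)\big)\int_{G_n}\hat s_nX+\varepsilon_n\sum_{l\ne n}\int_{G_l}|X|\le4\varepsilon_n\|X\|_2 .$$
The first integral was estimated by the Cauchy–Schwarz inequality, using that $n$ is active. Thus $\|x_3\|_2\ge2-\|b\|_2\ge1$. The sum in (18) is at most $1$, so again $f_1(x,u)<0$.

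*Property* (iv): Since $d_3\Phi(\sigma,\tau,0,0)=0$, we have $A=\mathrm{Id}$. Also $d_1f_1(0,0)z=\int z_4$. The assertion now follows from (11). ∎

With $V=\{0,1\}$, the exceptional set can have measure arbitrarily close to $1$. With $V$ infinite, the union of the $C_v$ can have measure $1$. Since (10) implies (3) when $h$ is integrable, Theorems 2(b) and 3 also give the following criterion.

COROLLARY. *Let $h:\,]0,1]\to\,]0,\infty[$ be continuous. Consider all problems* (ECP) *with $\dim\mathcal W<\infty$ and $V$ at most countable that satisfy* (A1)–(A3) *and* (10). *Every regular local solution of every such problem satisfies the maximum condition almost everywhere, for some multiplier, if and only if $\int h<\infty$.*

REMARK. The exceptional sets are tied to the choice of piecewise continuous controls. Suppose that, in Theorem 2, (A3) also holds for the controls equal to $v_i$ on an arbitrary Borel set and to $u_0$ elsewhere. Then $\sigma\mapsto\beta_i(\sigma,\cdot)$ and $\sigma\mapsto(k_i-k_0)(\sigma,\cdot)$ are weakly continuous in $L^1$. Their ranges are weakly compact, hence uniformly integrable by the Dunford–Pettis theorem. As in Step 7, one may then take $U=\,]0,1[$.

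## 6. A Problem in Hilbert Space

The theorem of [2] allows a Banach state space. Theorem 2(a) does not extend to that setting.

THEOREM 4. *There is a problem* (ECP) *with $\mathcal W=\ell^2\oplus\mathbb R$ and $V=\{0,1\}$, satisfying* (A1)–(A3)*, whose state equation is linear and uniquely solvable for every control. For this problem $(0,0)$ is a regular local solution, but $H(\tau,1)>H(\tau,0)$ for every $\tau\in I$ and every multiplier.*

*Proof.* For $j\ge0$ let $\mathcal J_j$ be the partition of $I$ into $16^j$ equal intervals, and let $\mathbb E_j$ be the operator of averaging over its members. Put $\mathcal J=\bigcup_j\mathcal J_j$. For $J\in\mathcal J_j$ write $j(J)=j$, and let $J_1,\dots,J_{16}$ be the members of $\mathcal J_{j+1}$ contained in $J$.

*Test functions.* Consider all pairs $(j,\pi)$, where $\pi$ is constant on the members of $\mathcal J_{j+1}$, takes values in $\{-1,0,1\}$, and has $\|\pi\|_1\ge12^{-j}$. To each pair assign
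$$\alpha=(\pi-\mathbb E_j\pi)/\|\pi\|_1 .$$
Then $\|\alpha\|_1\le2$. Since $|\alpha|\le2\cdot12^j$ and $\mathbb E_j\alpha=0$, the integral of $\alpha$ over any interval has modulus at most $4(3/4)^j$. There are finitely many pairs for each $j$. Index the whole family bijectively as $(\alpha_J)_{J\in\mathcal J}$. For every step function $u$, the numbers $\int\alpha_Ju$ tend to $0$ along $\mathcal J$.

*The problem.* Choose disjoint compact intervals $Z_J\subseteq I$. Let $e_J$ be one full period of the sine function, transferred affinely to $Z_J$ and extended by $0$. Put $e_J^*=e_J/\|e_J\|_2^2$, so that $\int e_J^*=0$ and $\|e_J^*\|_1\le2$.

Let $S_1,\dots,S_{16}$ be linear isometries of $\ell^2$ whose ranges are orthogonal to each other and to a unit vector $y_0$. For $w=(y,z)\in\ell^2\oplus\mathbb R$ put
$$\Phi(\sigma,\tau,w,v)=\sum_Je_J(\sigma)\Big(\big(\tfrac9{10}\big)^{j(J)}\frac{\chi_J(\tau)}{|J|}\,v\,y_0+\tfrac29\sum_{i=1}^{16}e^*_{J_i}(\tau)S_iy,\ \ \alpha_J(\tau)v\Big),$$
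$$\varphi_1(\tau,w,v)=v-c\|w\|^{3/2},\qquad c=45\Big/\int|e_I|^{3/2}.$$
For each $\sigma$ at most one term is non-zero, and (A1), (A2) follow. For continuous $y$ we have $\int e_J^*y\to0$ along $\mathcal J$. So after integration in $\tau$ the coefficients of the $e_J$ tend to $0$, which gives (A3).

The map $(\xi_J)\mapsto\big(\frac29\sum_iS_i\xi_{J_i}\big)$ has norm at most $8/9$ for the norm $\sup_J\|\xi_J\|$. Since the systems $(e_J)$ and $(e_J^*)$ are biorthogonal, $\|(\mathrm{Id}-A)^l\|\le2(8/9)^l$. Thus $A$ is bijective and each control has a unique state. It is
$$x=\Big(\sum_Je_J\xi_J,\ \sum_Je_J\int\alpha_Ju\Big),\qquad\xi_J=\big(\tfrac9{10}\big)^{j(J)}\Big(\frac1{|J|}\int_Ju\Big)y_0+\tfrac29\sum_iS_i\xi_{J_i}.$$
The seventeen summands of $\xi_J$ are orthogonal. Passing from $J$ up to $I$, we obtain
$$\|\xi_I\|\ge5^{-j(J)}\frac1{|J|}\int_Ju\qquad(J\in\mathcal J). \tag{19}$$

*Local optimality.* Let $u\ne0$ have a state with $\|x\|\le1/6$, so that $|\int\alpha_Ju|\le1/6$ for all $J$. Put $\bar u_j=\mathbb E_ju$ and $\Omega_j=\{|\bar u_{j+1}-\bar u_j|>1/6\}$. Then $|\Omega_j|<12^{-j}$. Otherwise the choice $\pi=\chi_{\Omega_j}\operatorname{sgn}(\bar u_{j+1}-\bar u_j)$ would give $\int\alpha u>1/6$.

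Let $\Lambda_j=\int\min\{\bar u_j,1-\bar u_j\}$. If $\bar u_j\le1/2$ on $J\in\mathcal J_j$, then $\bar u_{j+1}\le2/3$ on $J\setminus\Omega_j$. Hence
$$\int_J\bar u_j=\int_J\bar u_{j+1}\le|J\cap\Omega_j|+2\int_J\min\{\bar u_{j+1},1-\bar u_{j+1}\}.$$
On the other members of $\mathcal J_j$ the same argument applies to $1-u$. Therefore $\Lambda_j\le12^{-j}+2\Lambda_{j+1}$. Since $u$ is a step function, $\Lambda_j=O(16^{-j})$, and iteration gives $\Lambda_j\le\frac65\,12^{-j}$.

Put $\mu=\int u\in\,]0,1]$, and take the least $j$ with $\frac65\,12^{-j}<\mu$. Then $j\ge1$ and $\mu\le15\cdot12^{-j}$. As $\Lambda_j<\mu=\int\bar u_j$, we have $\bar u_j>1/2$ on some member of $\mathcal J_j$. By (19) and the inequality $5^{3/2}<12$,
$$\|\xi_I\|^{3/2}>12^{-j}/3\ge\mu/45 .$$
Consequently $f_1(x,u)\le\mu-45\|\xi_I\|^{3/2}<0=f_1(0,0)$, and $(0,0)$ is a local solution.

Finally, $d_1f(0,0)=0$. Thus $H(\tau,v)=\lambda_1v$ for all $\tau$, with $\lambda_1>0$. ∎
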